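\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\bvft}{\texttt{BVFT}}
\newcommand{\bvftpe}{\texttt{BVFT-PE}}
\newcommand{\alg}{\texttt{BVFT-LS}}
\newcommand{\loss}{\texttt{LS-loss}}

\title{Hyperparameter-free Value-Function Selection\\ with Near-Optimal Adaptation to Data Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which of several candidate $Q$-functions to trust in off-policy evaluation (OPE) must be decided from offline data whose coverage is unknown. The guarantee of Zhang and Jiang for \bvftpe{} needs a bounded pushforward concentrability coefficient $C$, a resolution tuned to $C$, and order $C^2H^4/\epsilon^4$ samples, where $H$ is the effective horizon. We give a tournament that takes no coverage parameter, and bound its error in every MDP under every data distribution. The bound is an energy modulus of the transition operator, and we prove a lower bound in terms of the same modulus. As a result, this one selector is minimax optimal, up to logarithmic factors, under every coverage assumption that is preserved by rewiring the transitions. Under the original assumption it needs $\tilde O(CH/\epsilon^2)$ samples. Under $L^p$-to-$L^q$ bounds on the transition operator, which allow infinite pushforward concentrability, the sample complexity is $\tilde\Theta(CH^p/\epsilon^{\max\{2,p\}})$.
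\end{abstract}

\section{Introduction and Related Works}

OPE algorithms that fit $Q^\pi$ have hyperparameters, and tuning them amounts to choosing among candidate functions $Q^1,\dots,Q^L$ on holdout data. The squared Bellman error cannot be used for this, because of the double-sampling problem. Zhang and Jiang \cite{ZJ21} gave a solution, \bvftpe, by adapting the batch value-function tournament (\bvft) of Xie and Jiang \cite{XJ21}. Their main theorem assumes \emph{pushforward concentrability}: every next-state distribution has density at most $C$ with respect to the data. This is restrictive. It fails for a scalar linear system with Gaussian noise, whatever the data distribution.

Some assumption is needed, since realizability and ordinary concentrability do not suffice \cite{FKSX22}. Later selectors each come with their own condition. Jia et al.\ \cite{JRSW24} analyze \bvft{} under aggregated concentrability, still at the rate $\epsilon^{-4}$, and give a lower bound in terms of that coefficient. LSTD-Tournament \cite{LZA25} reaches $\epsilon^{-2}$ when certain pairwise matrices are well conditioned. Pairwise Bellman validation \cite{vdLSK26} needs either a coercivity condition or an estimate of the occupancy ratio. These conditions are hard to check, so a user cannot tell which selector to run. This leads to our question:
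\begin{center}
\textbf{Can one selector be optimal without knowing what kind of coverage the data has?}
\end{center}
We show that it can, for all coverage assumptions with a certain symmetry. We make three contributions.
\begin{enumerate}
\item We design \alg, a tournament that tests TD errors on level sets of the disagreement between two candidates. Theorem~\ref{thm:upper} bounds its error with \emph{no coverage assumption}, in terms of a modulus $\omega$ that depends on neither the rewards nor the candidates.
\item Theorem~\ref{thm:lower} turns any MDP into a hard pair of MDPs on which no estimator beats the same modulus. This determines the minimax error, up to logarithms and including its dependence on the horizon, for every class of problems that is closed under \emph{rewiring} (Corollary~\ref{cor:minimax}).
\item We compute the modulus for a two-parameter family of assumptions (Corollary~\ref{cor:rates}). At one end we improve the theorem of \cite{ZJ21} in $C$, $H$, $\epsilon$ and the approximation factor. The rest of the family shows how far its assumption can be relaxed. If the transitions have bounded R\'enyi divergence from the data, the rate is $\epsilon^{-2}$ exactly when the order of the divergence is at least $2$. Bounded KL divergence can require exponentially many samples.
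\end{enumerate}

Several ingredients come from earlier work. The tournament is from \cite{XJ21}. Testing Bellman residuals against weight functions is studied in \cite{ZW22}, and \cite{vdLSK26} use penalized weights built from differences of candidates. Restricting attention to points where two candidates disagree was used in \cite{ACK24} to stop distribution shift from amplifying misspecification. Our variance cancellation is a pointwise form of the total-variance argument \cite{Sob82,AMK13}; see \cite{XX26} for its recent use with generative access, and for its failure offline under ordinary concentrability. We encode it in a convex potential, in the manner of \cite{Bur84}. Analyzing a Markov chain through the mass on level sets goes back to \cite{LS93}, and describing minimax risk by a modulus goes back to \cite{DL91}. To our knowledge, the selector, the rewired energy modulus and the two-sided characterization are new.

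\section{Preliminaries}

\para{Markov Decision Processes (MDPs)}
An MDP $M$ has measurable state and action spaces, a transition kernel $P$, a reward function $R$, and a discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. We scale rewards to $[0,1-\gamma]$, so values lie in $[0,1]$ and all errors are in units of $R_{\max}/(1-\gamma)$. The target policy $\pi$ may be stochastic, and $v(s,\pi):=\EE_{a\sim\pi(\cdot|s)}[v(s,a)]$.

We allow, but do not require, episodes to end in two terminal states $s_-$ and $s_+$. These are absorbing, with known values $0$ and $1$. Let $\Xcal$ be the set of nonterminal state-action pairs $x=(s,a)$. For a function $v$ on $\Xcal$, put $(P^\pi v)(x):=\EE[v(s',\pi)\mid x]$, where $v$ is extended by zero to the terminal states. The setting of \cite{ZJ21} is the case in which $\Xcal$ is finite and no episode ends.

\para{Offline Data}
The dataset $D$ consists of $n$ i.i.d.\ tuples $(x,r,s')$ with $x\sim\mu$, $r=R(x)$ and $s'\sim P(\cdot|x)$. Here $\mu$ is an unknown distribution on $\Xcal$. We write $\|\cdot\|_{p,\mu}$ for the $L^p(\mu)$ norm, and $\|P^\pi\|_{p\to q}$ for the operator norm from $L^p(\mu)$ to $L^q(\mu)$.

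\para{Value-Function Selection}
The candidates $Q^1,\dots,Q^L$ are fixed functions with values in $[0,1]$, equal to the known values at $s_\pm$. Let $l^\star$ attain $\eapp:=\min_l\|Q^l-Q^\pi\|_\infty$.

An \emph{error norm} is a seminorm on bounded measurable functions on $\Xcal$ such that $\|1\|=1$, and $|v|\le|v'|$ implies $\|v\|\le\|v'\|$. One example is $\EE_{s\sim d_0}[|v|(s,\pi)]$, which bounds the error in the return from an initial distribution $d_0$. Another is the norm used in \cite{ZJ21},
\[
\|v\|_{(C)}:=\sup\{\|v\|_{2,\nu}:\ \nu\text{ is a distribution with }\nu\le C\mu\}.
\]

\section{Background: \bvft{} for Policy Evaluation}

For each pair of candidates, \bvftpe{} rounds both functions at a resolution $\epsilon_{\mathrm{dct}}$ and partitions $\Xcal$ by the rounded values. It then computes a Bellman error projected onto this partition. A candidate is scored by its worst result over all opponents.

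The analysis assumes that $\mu$ has full support, that $\mu(a|s)\ge1/C_{\mathcal A}$, and that $P(\cdot|s,a)$ and $d_0$ are at most $C_{\mathcal S}$ times the state marginal of $\mu$. Let $C=C_{\mathcal S}C_{\mathcal A}$. Theorem 4 of \cite{ZJ21} states that, with $\epsilon_{\mathrm{dct}}=\epsilon/(8H\sqrt C)$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\hat Q-Q^\pi\|_{(C)}\le\epsilon+(2+4\sqrt C)H\eapp
\qquad\text{when}\qquad
n=\tilde O\Big(\frac{C^2H^4\ln(L/\delta)}{\epsilon^4}\Big).
\end{equation}
The assumption gives $P^\pi(\cdot|x)\le C\mu$ for all $x$, and hence $\|P^\pi\|_{1\to\infty}\le C$.

\section{\bvft{} with Level-Set Tests}

We replace the partition by a nested family of sets. Let $n\ge8$, fix a confidence level $\delta\in(0,1)$, and put
\[
\alpha=\frac1{10\ln n},\qquad N=\lceil Hn\rceil,\qquad
\ell=\ln\frac{2LN}{\delta},\qquad
\lambda_t=\frac{t}{25\ln n}\quad\text{for }t\in G:=\Big\{\frac1N,\frac2N,\dots,1\Big\}.
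\]
For numbers $f,g\in[0,1]$, let $y(f)=1+f(1-f)$, $\rho=|f-g|/y(f)$ and $\sigma=\operatorname{sign}(f-g)$. Define
\begin{equation}\label{eq:phi}
\Phi(f,g)=y(f)\rho^{1+\alpha}=|f-g|\,\rho^\alpha,\qquad
w(f,g)=\frac{\partial\Phi}{\partial f}=\rho^\alpha\big[(1+\alpha)\sigma-\alpha(1-2f)\rho\big].
\end{equation}
One can think of $\Phi$ as $|f-g|$ and of $w$ as its sign. The factor $y$ adds curvature in $f$, which will pay for the variance of the TD error. The exponent $1+\alpha$ keeps $\Phi$ convex.

Write $\phi_{ij}(x)=\Phi(Q^i(x),Q^j(x))$ and $w_{ij}(x)=w(Q^i(x),Q^j(x))$. Let $\xi_i=Q^i(x)-r-\gamma Q^i(s',\pi)$ be the TD error of $Q^i$. We define $\loss(Q^i)$ as the smallest $\tau\ge0$ such that
\begin{equation}\label{eq:loss}
\sum_{(x,r,s')\in D}\one\{\phi_{ij}(x)\ge t\}\,\big(w_{ij}(x)\,\xi_i-\lambda_t\xi_i^2-\tau\big)\le\frac{2\ell}{\lambda_t}
\qquad\text{for all }j\in[L],\ t\in G .
\end{equation}
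\alg{} returns any candidate $\hat Q$ of smallest loss. It is given no coverage coefficient, target accuracy, approximation error or error norm.

\para{Computation}
Once the candidates have been evaluated on the data, all losses can be computed exactly in $O(L^2n\log n)$ arithmetic operations; see Appendix~\ref{app:alg}.

\section{Replacing Concentrability with Energy}

We define the quantity that governs the error of \alg{} in two steps, and state the guarantees in a third. The proofs are in Appendix~\ref{app:proofs}.

\para{Step 1: Rewiring}
A \emph{rewiring kernel} is a sub-Markov kernel $\Lambda$ on $\Xcal$ with $\mu\Lambda\le\mu$. An MDP $M'$ with the same spaces and discount factor is a \emph{rewiring} of $M$ if, for some such $\Lambda$,
\[
P'(B|x)=\int P(B|\tilde x)\,\Lambda(d\tilde x|x)\qquad\text{for every set $B$ of nonterminal states.}
\]
The rewards of $M'$ are arbitrary, as is its division of the remaining probability between $s_-$ and $s_+$. Its transition operator is $\Lambda P^\pi$. In words, state-action pairs exchange their outgoing transitions or end the episode, and no transition gains weight under the data.

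Many coverage conditions are preserved by rewiring. They include pushforward concentrability and one-step concentrability, $\mu P^\pi\le C\mu$. They also include every bound on $\|P^\pi\|_{p\to q}$, because $\Lambda$ is a contraction on $L^q(\mu)$ by Jensen's inequality.

\para{Step 2: The Energy Modulus}
For $u:\Xcal\to[0,1]$ and a rewiring kernel $\Lambda$, define
\[
\Ecal(u,\Lambda):=\EE_\mu\big[u\,(u-\gamma\Lambda P^\pi u)_+\big].
\]
This is a one-sided Dirichlet energy. If $u$ is the size of an error, the energy charges only the part of the error that is not inherited from the next state. Given an error norm, the \emph{energy modulus} of $(M,\mu,\pi)$ is
\begin{equation}\label{eq:omega}
\omega(\eta):=\sup\big\{\|u\|:\ 0\le u\le1,\ \ \Ecal(u,\Lambda)\le\eta\text{ for some rewiring kernel }\Lambda\big\},\qquad\eta>0.
\end{equation}
The function $\omega$ is nondecreasing. Taking $u$ constant, and rescaling $u$, give respectively
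\begin{equation}\label{eq:scale}
\omega(\eta)\ge\min\{1,\sqrt\eta\},\qquad\qquad\omega(k\eta)\le\sqrt k\,\omega(\eta)\quad\text{for }k\ge1 .
\end{equation}

\para{Step 3: Matching Upper and Lower Bounds}

\begin{theorem}\label{thm:upper}
Consider any MDP, data distribution, policy and candidates, and any $n\ge8$. With probability at least $1-\delta$, the output of \alg{} satisfies, for all error norms at once,
\[
\|\hat Q-Q^\pi\|\le2\,\omega(\eta_n)+6H\eapp,\qquad\text{where }\ \eta_n:=\frac{125\,\ell\ln^2n}{n}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider any $(M,\mu,\pi)$ with $\gamma\ge1/2$, any error norm, any $n\ge1$ and $\delta<1/16$, and any
\[
\epsilon<\frac1{16}\,\omega\Big(\frac{\ln(1/\delta)}{2n}\Big).
\]
There are two rewirings $M_0,M_1$ of $M$ such that every estimator has $\Pr(\|\hat Q-Q^\pi\|>\epsilon)>\delta$ in at least one of them. This holds even if the estimator knows $\mu$, $M_0$ and $M_1$, and may output any function.
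\end{theorem}

A coverage assumption is a class $\Mf$ of triples $(M,\mu,\pi)$ with a common $\gamma$. Call it \emph{closed} if it contains the rewirings of its members. Fix an error norm, which may depend on $\mu$ and $\pi$, and let $\omega_\Mf$ be the supremum of $\omega$ over $\Mf$. The \emph{minimax error} $\epsilon^\star_n(\Mf)$ is the infimum of the errors that some estimator guarantees with probability $1-\delta$, over all members of $\Mf$ and all lists of $L$ candidates containing $Q^\pi$. The two theorems and \eqref{eq:scale} give the following at once.

\begin{corollary}\label{cor:minimax}
Let $\gamma\ge1/2$, $\delta<1/16$, $L\ge2$ and $n\ge8$. For every closed class $\Mf$,
\[
\frac1{16}\,\omega_\Mf\Big(\frac{\ln(1/\delta)}{2n}\Big)\le\epsilon^\star_n(\Mf)\le2\,\omega_\Mf(\eta_n).
\]
The two sides differ by a factor $O\big(\ln n\,\sqrt{\ell/\ln(1/\delta)}\big)$, with an absolute constant. \alg{} attains the upper bound without knowing $\Mf$.
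\end{corollary}

In particular, uniformly consistent selection over a closed class is possible if and only if $\omega_\Mf(\eta)\to0$ as $\eta\to0$.

\para{Explicit Rates}
The modulus can be evaluated with no further statistical argument. For example, suppose $\gamma\|P^\pi\|_{2\to2}\le\beta<1$, which is a sufficient condition for the coercivity used in \cite{vdLSK26}. Then $\Ecal(u,\Lambda)\ge(1-\beta)\|u\|_{2,\mu}^2$, so $\omega(\eta)\le\sqrt{\eta/(1-\beta)}$ in the norm $\|\cdot\|_{2,\mu}$. The next result covers operators that are far from contractive.

\begin{corollary}\label{cor:rates}
Let $1\le p<q\le\infty$ with $q\ge2$, let $C\ge1$, and put $k=\max\{2,p\}$. Consider the assumption
\begin{equation}\label{eq:pq}
\|P^\pi\|_{p\to q}\le C^{1/p-1/q}.
\end{equation}
\begin{enumerate}
\item[(a)] Under \eqref{eq:pq}, $\omega(\eta)\le3(CH^p\eta)^{1/k}$ in the norm $\|\cdot\|_{(C)}$. Hence, with probability at least $1-\delta$, \alg{} satisfies
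\[
\|\hat Q-Q^\pi\|_{(C)}\le\epsilon+6H\eapp
\qquad\text{when}\qquad
n=\tilde O\Big(\frac{CH^p\ln(L/\delta)}{\epsilon^{k}}\Big).
\]
Explicitly, $n\ge8$ and $n\ge125\,CH^p(6/\epsilon)^k\,\ell\ln^2n$ suffice.
\item[(b)] Let $c_0=2^{1/(1/p-1/q)}$, $C\ge2c_0$, $\gamma\ge1/2$, $\epsilon<1/48$ and $\delta<1/16$. Any estimator that achieves $\|\hat Q-Q^\pi\|_{(C)}\le\epsilon$ with probability $1-\delta$ on all instances with \eqref{eq:pq}, $L=2$ and $\eapp=0$ needs
\[
n\ge\frac{CH^p\ln(1/\delta)}{2c_0\,(48\epsilon)^k}.
\]
\end{enumerate}
\end{corollary}

\noindent\textit{\textbullet~The original assumption.}
Take $(p,q)=(1,\infty)$. Compared with \eqref{eq:old}, the sample size falls from $C^2H^4/\epsilon^4$ to $CH/\epsilon^2$. The approximation factor falls from $(2+4\sqrt C)H$ to $6H$, and no resolution has to be chosen.

\smallskip\noindent\textit{\textbullet~Unbounded density ratios.}
For $q=\infty$, condition \eqref{eq:pq} holds when each $P^\pi(\cdot|x)$ has R\'enyi divergence of order $p/(p-1)$ at most $\ln C$ from $\mu$. A $\chi^2$ bound ($p=2$) therefore keeps the rate $\epsilon^{-2}$ and costs one more factor of $H$. Every order below $2$ has a worse exponent of $\epsilon$. If we only know that $\mathrm{KL}(P^\pi(\cdot|x)\,\|\,\mu)\le2$ for all $x$, then $\Omega(e^{H/(48\epsilon)})$ samples are needed (Appendix~\ref{app:rates}).

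\smallskip\noindent\textit{\textbullet~No uniform bound on the transitions.}
For $q<\infty$, the divergences may be unbounded in $x$. Take one action, $s'\sim\mathcal N(\theta s,1)$ with $0<|\theta|<1$, and $\mu=\mathcal N(0,v)$ with $v>1/(2-2\theta^2)$. No data distribution has finite pushforward concentrability here, because $\sup_sP(s'|s)$ is a positive constant. However, Cauchy--Schwarz and a Gaussian integral give
\[
|P^\pi h(s)|^2\le\frac{v}{\sqrt{2v-1}}\exp\Big(\frac{\theta^2s^2}{2v-1}\Big)\|h\|_{2,\mu}^2 .
\]
So $\|P^\pi\|_{2\to q}$ is finite whenever $q\theta^2<2-1/v$, which allows some $q>2$. The rate is again $\epsilon^{-2}$.

\para{Selecting $Q^\star$}
The same results hold for the task that \bvft{} was first designed for.

\begin{proposition}\label{prop:star}
Suppose the action space is finite. Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true if $Q^i(s',\pi)$ is replaced by $\max_{a'}Q^i(s',a')$, $Q^\pi$ by $Q^\star$, and $\omega$ by its supremum over policies.
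\end{proposition}

\section{Discussion and Conclusion}

We have replaced the coverage assumption in the guarantee of \cite{ZJ21} by a modulus that is defined for every MDP. The modulus determines the minimax error of every closed class up to logarithms, and one tournament attains it. The results have the following limitations.

\para{Logarithmic Factors}
Our lower bound uses two candidates, so it does not settle the dependence on $\ln L$. We do not know whether the factor $\ln^2n$ in $\eta_n$ is necessary.

\para{Scope of Optimality}
Conditions that involve the candidates, such as aggregated concentrability \cite{JRSW24} and the conditions of \cite{LZA25,vdLSK26}, need not be preserved by rewiring. Neither need conditions on multi-step occupancies. Theorem~\ref{thm:upper} is still valid in those settings, but a method that uses the extra structure may do better.

\para{Practical Performance}
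We have run no experiments. The constants in \eqref{eq:loss} were chosen to keep the proofs short, and the running time is still quadratic in $L$.

\appendix

\section{Algorithm Details}\label{app:alg}

Fix $i$. For an opponent $j$ and a threshold $t$, let $S_0$, $S_1$ and $S_2$ be the sums of $1$, $w_{ij}\xi_i$ and $\xi_i^2$ over the data points with $\phi_{ij}\ge t$. Then
\[
\loss(Q^i)=\max\Big\{0,\ \max_{j,t:\,S_0>0}\frac{S_1-\lambda_tS_2-2\ell/\lambda_t}{S_0}\Big\}.
\]
After sorting the data by $\phi_{ij}$, the three sums are prefix sums. They are constant while $t$ ranges between two consecutive data values, and on such an interval the numerator is concave in $t$. So it suffices to check the first and last grid points of the interval, and those adjacent to the maximizer $\lambda_t=\sqrt{2\ell/S_2}$ if it lies inside. The cost is $O(n\log n)$ per pair.

\section{Proofs}\label{app:proofs}

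\subsection{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:point} is a deterministic inequality for one transition. Lemma~\ref{lem:level} uses it to turn a small loss into bounds on level sets. Lemma~\ref{lem:rewire} turns such bounds into a rewiring of small energy. Since $n\ge8$, we have throughout
\[
\alpha\le\tfrac1{20},\qquad\lambda_t\le\tfrac1{50},\qquad1\le y\le\tfrac54,\qquad\rho,\Phi\in[0,1],\qquad|w|\le1+2\alpha\le1.1,\qquad|\xi_i|\le1 .
\]

\begin{lemma}\label{lem:point}
$\Phi$ is convex on $[0,1]^2$. Let $f,g,f',g'\in[0,1]$ and $r\in[0,1-\gamma]$, and put $\xi=f-r-\gamma f'$ and $\tilde\xi=g-r-\gamma g'$. With $\rho$ and $\sigma$ evaluated at $(f,g)$,
\[
\Phi(f,g)-\gamma\Phi(f',g')\le w(f,g)\,\xi-\tfrac45\alpha\,\Phi(f,g)\,\xi^2-(1+\alpha)\sigma\rho^\alpha\,\tilde\xi .
\]
\end{lemma}

\begin{proof}
Let $\rho'=|f'-g'|/y(f')$. The tangent to $z\mapsto z^{1+\alpha}$ at $\rho$ gives $\rho'^{\,1+\alpha}\ge(1+\alpha)\rho^\alpha\rho'-\alpha\rho^{1+\alpha}$. Multiplying by $y(f')$,
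\begin{equation}\label{eq:tangent}
\Phi(f',g')\ge(1+\alpha)\sigma\rho^\alpha(f'-g')-\alpha\rho^{1+\alpha}y(f'),
\end{equation}
with equality at $(f',g')=(f,g)$. The right side is convex in $(f',g')$ because $y$ is concave. Thus $\Phi$ is a supremum of convex functions, and is convex.

By \eqref{eq:tangent} and its equality case,
\[
\Phi(f,g)-\gamma\Phi(f',g')\le(1+\alpha)\sigma\rho^\alpha(\xi-\tilde\xi)-\alpha\rho^{1+\alpha}\big(y(f)-\gamma y(f')\big).
\]
Concavity gives $y(r+\gamma f')\ge(1-\gamma)y(Hr)+\gamma y(f')\ge\gamma y(f')$. Hence
\[
y(f)-\gamma y(f')\ge y(f)-y(f-\xi)=(1-2f)\xi+\xi^2 .
\]
Substitute this, and use $\rho^{1+\alpha}=\Phi(f,g)/y(f)\ge\frac45\Phi(f,g)$ in the quadratic term.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\phi=\Phi(\hat Q,Q^{l^\star})$. With probability at least $1-\delta$, for all $t\in G$,
\[
\EE_\mu\big[\one\{\phi\ge t\}\,(\phi-\gamma P^\pi\phi-4.4\,\eapp)\big]\le\frac{125\,\ell\ln n}{n\,t}.
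\]
\end{lemma}

\begin{proof}
Put $\tau_0=\min\{2\eapp,1\}$ and $\tau=1.1\tau_0$. Since $\EE[\xi_{l^\star}|x]=(I-\gamma P^\pi)(Q^{l^\star}-Q^\pi)(x)$ and $|\xi_{l^\star}|\le1$, we have $|\EE[\xi_{l^\star}|x]|\le\tau_0$. Let $Z_{ijt}$ be the summand in \eqref{eq:loss} for this deterministic value of $\tau$.

\emph{The best candidate has small loss.} Fix $j$ and $t$. Let $\theta=\lambda_t/2$ and $z=\theta w_{l^\star j}\xi_{l^\star}$. Then $|z|\le1/2$ and $z^2\le\theta\lambda_t\xi_{l^\star}^2$. We use $e^{z-z^2}\le1+z$, which holds for $z\ge-1/2$. On $\{\phi_{l^\star j}\ge t\}$ it gives
\[
\EE[e^{\theta Z_{l^\star jt}}\mid x]\le e^{-\theta\tau}(1+\EE[z|x])\le e^{-\theta\tau}(1+\theta\tau)\le1 .
\]
Elsewhere $Z_{l^\star jt}=0$. By independence and Markov's inequality, except with probability $e^{-\ell}$,
\begin{equation}\label{eq:evA}
\textstyle\sum_DZ_{l^\star jt}\le2\ell/\lambda_t .
\end{equation}

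\emph{From the sample to the population.} Fix $i$ and $t$. Let $Z=Z_{il^\star t}$, $A=\{\phi_{il^\star}\ge t\}$, and now $\theta=\lambda_t/3\le1/150$. We have $|Z|\le\one_A(1.12|\xi_i|+\tau)$ and $\tau\le1.1$. Hence $|\theta Z|\le1$, and
\[
\theta Z^2\le\theta\,\one_A(3\xi_i^2+2.2\tau)\le\one_A(\lambda_t\xi_i^2+0.015\tau).
\]
From $e^{-z}\le1-z+z^2$ for $|z|\le1$ we get $\EE e^{-\theta Z}\le\exp(-\theta\EE Z+\theta^2\EE Z^2)$. So, except with probability $e^{-\ell}$, we have $n\,\EE[Z-\theta Z^2]\le\sum_DZ+\ell/\theta$. This implies
\begin{equation}\label{eq:evB}
\EE\big[\one_A\,(w_{il^\star}\xi_i-2\lambda_t\xi_i^2-1.015\tau)\big]\le\frac1n\sum_DZ_{il^\star t}+\frac{3\ell}{n\lambda_t}.
\end{equation}

\emph{Combining the two.} The $2LN$ events \eqref{eq:evA} and \eqref{eq:evB} hold together with probability at least $1-\delta$. Assume that they do, and let $\hat Q=Q^i$. By \eqref{eq:evA}, $\loss(Q^i)\le\loss(Q^{l^\star})\le\tau$. Hence $\sum_DZ_{il^\star t}\le2\ell/\lambda_t$, and the right side of \eqref{eq:evB} is at most $5\ell/(n\lambda_t)=125\,\ell\ln n/(nt)$.

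Apply Lemma~\ref{lem:point} with $(f,g)=(Q^i(x),Q^{l^\star}(x))$ and $(f',g')=(Q^i(s',\pi),Q^{l^\star}(s',\pi))$. Convexity gives $\Phi(f',g')\le\phi(s',\pi)$, and both sides vanish at terminal states. On $A$ we have $\frac45\alpha\phi\ge2\lambda_t$. Taking expectations given $x\in A$,
\[
(\phi-\gamma P^\pi\phi)(x)\le\EE[w_{il^\star}\xi_i-2\lambda_t\xi_i^2\mid x]+1.05\tau_0 .
\]
Integrate over $A$ and use \eqref{eq:evB}. The claim follows because $1.015\tau+1.05\tau_0\le2.2\tau_0\le4.4\,\eapp$.
\end{proof}

\begin{lemma}\label{lem:rewire}
Let $u:\Xcal\to[0,\bar u]$ take finitely many values, and let $h$ be bounded. Let $B\ge0$ be nonincreasing on $[0,\bar u)$, and suppose that
\[
\EE_\mu[\one\{u>z\}(u-h)]\le B(z)\qquad\text{for all }z\in[0,\bar u).
\]
Then some rewiring kernel $\Lambda$ satisfies $\EE_\mu[u\,(u-\Lambda h)_+]\le\int_0^{\bar u}B(z)\,dz$.
\end{lemma}

\begin{proof}
Let $u_1>\dots>u_K$ be the values that $u$ takes with positive probability. Put $X_k=\{u=u_k\}$, $m_k=\mu(X_k)$ and $h_k=\EE_\mu[h\mid X_k]$. Let $\Gamma$ range over the nonnegative $K\times K$ matrices whose row sums and column sums are both $(m_k)$. Each $\Gamma$ defines a kernel
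\[
\Lambda(\cdot|x)=\sum_j\frac{\Gamma_{kj}}{m_k}\,\mu(\cdot\mid X_j)\qquad\text{for }x\in X_k,
\]
with $\Lambda(\cdot|x)=0$ on the remaining null set. It satisfies $\mu\Lambda=\mu$, and
\[
\EE_\mu[u\,(u-\Lambda h)_+]=\max_{v:\ 0\le v_k\le u_k}\ \sum_{k,j}\Gamma_{kj}\,v_k\,(u_k-h_j).
\]
The sum is bilinear in $(\Gamma,v)$, and both domains are compact and convex. By the minimax theorem, it suffices to find, for each fixed $v$, a matrix $\Gamma$ for which the sum is at most $\int_0^{\bar u}B$.

Let $U$ be uniform on $(0,1)$. Choose indices $I$ and $J$ as functions of $U$, each with law $(m_k)$, so that $v_I$ and $u_J$ are both nonincreasing in $U$. Let $\Gamma$ be the law of $(I,J)$. Among pairs of random variables with given marginals, a similarly ordered pair has the largest expected product \cite{HLP34}. So $\EE[v_Iu_I]\le\EE[v_Iu_J]$, and the sum is at most
\[
\EE[v_I(u_J-h_J)]=\int_0^{\bar u}F\big(\Pr(v_I>z)\big)\,dz,\qquad\text{where }F(s):=\EE[\one\{U\le s\}(u_J-h_J)].
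\]
Since $v_k\le u_k$, we have $\Pr(v_I>z)\le\mu(u>z)$. It remains to show that $F\le B(z)$ on $[0,\mu(u>z)]$.

On this interval $F$ interpolates linearly between $F(0)=0$ and the values
\[
F(m_1+\dots+m_k)=\EE_\mu[\one\{u\ge u_k\}(u-h)],\qquad k:\ u_k>z .
\]
For each such $k$, $\{u\ge u_k\}=\{u>z'\}$ for some $z'\in[z,u_k)$. The corresponding value is therefore at most $B(z')\le B(z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Work on the event of Lemma~\ref{lem:level}, which does not depend on the norm. Put
\[
c=4.4H\eapp+1/n,\qquad u=\big(\lfloor N\phi\rfloor/N-c\big)_+ .
\]
We first show that $\|u\|\le\omega(\eta_n)$. If $c\ge1$ then $u=0$, so assume $c<1$. We have $u\ge\phi-c-1/N$ everywhere, and so $P^\pi u\ge P^\pi\phi-c-1/N$. On $\{u>0\}$ we also have $u\le\phi-c$. Since $1/N\le(1-\gamma)/n$, on that set
\[
u-\gamma P^\pi u\le\phi-\gamma P^\pi\phi-(1-\gamma)c+1/N\le\phi-\gamma P^\pi\phi-4.4\,\eapp .
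\]
For $0\le z<1-c$, we have $\{u>z\}=\{\phi\ge t\}$, where $t$ is the smallest point of $G$ strictly above $z+c$. Lemma~\ref{lem:level} gives
\[
\EE_\mu[\one\{u>z\}(u-\gamma P^\pi u)]\le\frac{125\,\ell\ln n}{n\,(z+c)} .
\]
Apply Lemma~\ref{lem:rewire} with $h=\gamma P^\pi u$ and $\bar u=1-c$. Since $c\ge1/n$, it yields a kernel $\Lambda$ with
\[
\Ecal(u,\Lambda)\le\frac{125\,\ell\ln n}{n}\,\ln\frac1c\le\eta_n .
\]
Thus $\|u\|\le\omega(\eta_n)$.

We now compare $u$ with the error. Where $\rho\ge1/n$, we have $\rho^{-\alpha}\le e^{0.1}<1.11$, so $|\hat Q-Q^{l^\star}|\le1.11\phi$ by \eqref{eq:phi}. Elsewhere, $|\hat Q-Q^{l^\star}|\le1.25/n$. Also $\phi\le u+4.4H\eapp+2/n$. In both cases,
\[
|\hat Q-Q^\pi|\le1.11\,(u+4.4H\eapp+2/n)+\eapp\le1.11\,u+6H\eapp+3/n .
\]
Finally, $3/n\le0.89\min\{1,\sqrt{\eta_n}\}\le0.89\,\omega(\eta_n)$ by \eqref{eq:scale}. Taking norms completes the proof.
\end{proof}

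\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a normalization. Take any pair $(u,\Lambda)$. At each $x$ where $\gamma\Lambda P^\pi u(x)>u(x)$, scale $\Lambda(\cdot|x)$ down until equality holds. The result is a rewiring kernel with the same energy. So in \eqref{eq:omega} we may assume that
\begin{equation}\label{eq:trim}
K:=\Lambda P^\pi\ \text{ and }\ b:=u-\gamma Ku\quad\text{satisfy}\quad0\le b\le u,\qquad\EE_\mu[ub]\le\eta .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $\eta=\ln(1/\delta)/(2n)$. Choose $(u,\Lambda)$ as in \eqref{eq:trim} with $\|u\|>16\epsilon$. Put $\kappa=b/u\in[0,1]$, with $\kappa=0$ where $u=0$. Then $\gamma Ku=(1-\kappa)u$. Put $\beta=u(2-\kappa)/(4\gamma)$, so that $0\le\beta\le u\le1$.

For $\iota\in\{0,1\}$, the MDP $M_\iota$ has reward $(1-\gamma)/2$ on $\Xcal$, and moves from $x$ as follows.
\begin{itemize}
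\item With probability $\kappa(x)$ the episode ends. It ends in $s_+$ with conditional probability $(1+\iota\beta(x))/2$, and otherwise in $s_-$.
\item With probability $1-\kappa(x)$ it follows $\Lambda P$ on the nonterminal states, and splits any remaining mass equally between $s_-$ and $s_+$.
\end{itemize}
Both MDPs are rewirings of $M$, with kernel $(1-\kappa)\Lambda$.

In $M_\iota$, the function $v=Q^\pi-\frac12$ is the unique bounded solution of
\[
v=\iota\gamma\kappa\beta/2+\gamma(1-\kappa)Kv .
\]
Since $\kappa(2-\kappa)+(1-\kappa)^2=1$, the solution is $v=\iota u/8$. The two value functions are therefore at distance $\|u\|/8>2\epsilon$, and no output is within $\epsilon$ of both.

The two MDPs differ only in the coin tossed in the first branch. The KL divergence of that coin under $M_1$ from the fair coin is at most their $\chi^2$ divergence, $\beta^2$. By joint convexity of KL, one sample has divergence at most
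\[
\EE_\mu[\kappa\beta^2]\le\EE_\mu[\kappa u^2]=\EE_\mu[ub]\le\eta .
\]
The Bretagnolle--Huber inequality \cite{BH79} states that $\mathbb P_1(E)+\mathbb P_0(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$ for every event $E$. Hence the estimator fails in one of the two MDPs with probability at least $\frac14e^{-n\eta}=\sqrt\delta/4>\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\begin{proof}[Proof of (a)]
Put $\zeta=(CH^p\eta)^{1/k}$. Since $\omega\le1$, we may assume $\zeta\le1$. Take $u,K,b$ as in \eqref{eq:trim}. The operator $K$ also satisfies \eqref{eq:pq}.

For finite $m\in[1,q]$, let $\Bcal_m$ be the set of sub-probability measures $\nu$ such that $\nu(v):=\int v\,d\nu\le C^{1/m}\|v\|_{m,\mu}$ for all bounded $v\ge0$. Let $\nu\in\Bcal_m$. If $q<\infty$, Jensen's inequality gives
\[
\nu(v)\le\nu(v^{q/m})^{m/q}\le C^{1/q}\|v\|_{q,\mu}.
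\]
The resulting bound also holds for $q=\infty$, because $\nu\ll\mu$. Applying it to $Kv$ and using \eqref{eq:pq}, we obtain
\begin{equation}\label{eq:inv}
\nu\in\Bcal_m\quad\Longrightarrow\quad\nu K\in\Bcal_p .
\end{equation}

Let $S(v)=\sup_{\nu\in\Bcal_p}\nu(v)$. By \eqref{eq:inv} with $m=p$, we have $S(Kv)\le S(v)$ for $v\ge0$. Now take $v=(u-\zeta)_+$ and $b'=b\,\one\{u>\zeta\}$. From $u=b+\gamma Ku$ and $Ku\le Kv+\zeta$ we get $v\le b'+\gamma Kv$. Hence
\[
S(v)\le H\,S(b')\le HC^{1/p}\|b'\|_{p,\mu}.
\]
If $p\ge2$, then $b'^p\le ub$. If $p<2$, then $b'^p\le b'u^{p-1}\le\zeta^{p-2}ub$. In both cases $\EE_\mu[b'^p]\le\zeta^{p-k}\eta$, which gives $S(v)\le\zeta$. Therefore $S(u)\le2\zeta$.

Let $\nu\le C\mu$ be a distribution. Then $\|b\|_{2,\nu}\le\sqrt{C\,\EE_\mu[ub]}\le\sqrt{C\eta}\le\zeta$. If $\|Ku\|_{2,\nu}>0$, let $\nu'$ have density $Ku/\|Ku\|_{2,\nu}$ with respect to $\nu$. By Cauchy--Schwarz, $\nu'\in\Bcal_2$. Since $q\ge2$, \eqref{eq:inv} applies and gives
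\[
\|Ku\|_{2,\nu}=(\nu'K)(u)\le S(u)\le2\zeta .
\]
So $\|u\|_{2,\nu}\le3\zeta$. The sample size follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose $n$ is below the stated bound, and put $m_1=c_0/C\le1/2$. Then there is $\zeta\in(48\epsilon,1]$ with
\[
\eta:=m_1H^{-p}\zeta^k\le\ln(1/\delta)/(2n).
\]
Set $(\beta,\theta)=(1/H,\zeta)$ if $p\le2$, and $(\beta,\theta)=(\zeta/H,1)$ if $p>2$. Put $m_2=m_1\beta^p$. In both cases $m_2\theta^2=\eta$, $H\beta\le1$ and $\theta H\beta=\zeta$.

Take one action and three nonterminal states $x_1,x_2,x_3$, with data probabilities $m_1$, $m_2$ and $1-m_1-m_2$. From $x_1$, move to $x_2$ with probability $\beta$ and otherwise stay. From $x_2$ and $x_3$ the episode ends. For any $v$, both $|v(x_1)|$ and $\beta|v(x_2)|$ are at most $m_1^{-1/p}\|v\|_{p,\mu}$. So
\[
\|P^\pi\|_{p\to q}\le2m_1^{1/q-1/p}=C^{1/p-1/q},
\]
and all rewirings of this MDP satisfy \eqref{eq:pq}.

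Let $h=\gamma H\beta/(1+\gamma H\beta)$. It solves $h=\gamma((1-\beta)h+\beta)$, and $h\ge H\beta/3$. The function $u=(\theta h,\theta,0)$ has energy $m_2\theta^2=\eta$ under the identity kernel. The point mass at $x_1$ is at most $C\mu$, so
\[
\omega(\eta)\ge\|u\|_{(C)}\ge\theta h\ge\zeta/3>16\epsilon .
\]
Theorem~\ref{thm:lower} now applies, with the value functions of $M_0$ and $M_1$ as the two candidates.
\end{proof}

\para{Remark on Terminal States}
The lower bound does not rely on exempting $s_\pm$ from coverage. Treat them as ordinary states, give each data probability $1/4$, and halve $\mu$ elsewhere. Samples at $s_\pm$ carry no information, so the two MDPs are no easier to distinguish. The operator norm becomes at most $(2C)^{1/p-1/q}+4^{1/p}$, which changes $C$ by a factor depending only on $p$ and $q$. For $(p,q)=(1,\infty)$ and $d_0$ the point mass at $x_1$, the assumption of \cite{ZJ21} then holds with coefficient $2C+4$.

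\para{Remark on KL Coverage}
Let $\gamma,\epsilon,\delta$ be as in part (b), and put $\eta=\min\{1/e,\ \ln(1/\delta)/(2n)\}$ and $\beta=1/\ln(1/\eta)$. Take one action and two states, with $\mu(x_2)=\eta$. From either state, move to $x_2$ with probability $\beta$, and otherwise draw the next state from $\mu$. By convexity, this transition has KL divergence at most $\beta\ln(1/\eta)=1$ from $\mu$.

With $h$ defined as above, $u=(h,1)$ has energy at most $\eta$ under the identity kernel. Hence $\omega(\eta)\ge h\ge\frac13\min\{1,H\beta\}$ in every error norm. By Theorem~\ref{thm:lower}, error $\epsilon$ requires $H\beta\le48\epsilon$, and so $n\ge\frac12\ln(1/\delta)\,e^{H/(48\epsilon)}$. After the modification in the previous remark, convexity shows that every transition of the two hard MDPs has KL divergence at most $\max\{1+\ln2,\ln4\}<2$ from the data distribution.

\subsection{Proof of Proposition~\ref{prop:star}}

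\begin{proof}
For the upper bound, note that $\Phi(f,g)$ increases when either argument moves away from the other. This is clear for $g$, and holds for $f$ because $w$ has the sign of $f-g$. For two candidates and a state $s'$, consider the greedy action of the candidate with the larger maximum. At that action the other candidate is at most its own maximum, so
\[
\Phi\Big(\max_{a'}Q^i(s',a'),\ \max_{a'}Q^j(s',a')\Big)\le\max_{a'}\phi_{ij}(s',a').
\]
This replaces the use of convexity in Lemma~\ref{lem:level}. The bound $|\EE[\xi_{l^\star}|x]|\le\tau_0$ still holds, since the Bellman optimality operator is a sup-norm contraction. So Lemma~\ref{lem:level} holds with $\pi$ greedy for $\phi$, and the rest of the proof is unchanged.

For the lower bound, take $\pi$, $u$ and $\Lambda$ with $\|u\|>16\epsilon$ and energy at most $\ln(1/\delta)/(2n)$. Replacing $\pi$ by a policy that is greedy for $u$ cannot increase the energy. Construct $M_0$ and $M_1$ for this policy as in Appendix~\ref{app:lower}. The policy is greedy for its own value function $\frac12+\iota u/8$, so that function equals $Q^\star$ in $M_\iota$.
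\end{proof}

\end{document}
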